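# On Oracle Lower Bounds in Composite Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite log-concave sampling asks for a draw from $\pi\propto e^{-f-g}$ on $\mathbb R^d$, where $f$ is smooth with condition number $\kappa$ and the convex term $g$ is accessed through its restricted Gaussian oracle (RGO). It is known that $\widetilde O(\kappa\sqrt d)$ calls suffice. For $g=0$ and $\kappa=2$, the cost of sampling at constant accuracy was recently reduced to $d^{o(1)}$. This paper shows that the composite problem admits no such improvement. For $2\le\kappa\le d$, every sampler needs $\Omega(\kappa^{2/3}d^{1/3}/\log d)$ RGO calls, even if it knows $f$ and the mode and may err by $0.89$ in total variation. A polynomial lower bound persists when exact values and subgradients of $g$ are also available. The same construction determines the complexity up to logarithms in two cases. It is $\widetilde\Theta(\kappa\sqrt d)$ for samplers with one working stepsize when $\kappa\le\sqrt d$, and $\widetilde\Theta(\kappa)$ for quadratic $f$ when $\kappa\le d$.

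## 1 Introduction

Many posterior distributions combine a smooth likelihood with a nonsmooth prior. We study how often a sampler has to consult the prior. Specifically, let
$$
\pi(\theta)\propto\exp\{-f(\theta)-g(\theta)\},\qquad \theta\in\mathbb R^d, \tag{1}
$$
where $\alpha I\preceq\nabla^2f\preceq\beta I$, $\kappa=\beta/\alpha$, and $g$ is convex. The standard way to access $g$ is to draw from
$$
\mathsf R_g(y,h)(d\theta)\propto\exp\Big\{-g(\theta)-\frac{\|\theta-y\|^2}{2h}\Big\}\,d\theta \tag{2}
$$
for a chosen center $y$ and stepsize $h>0$. This restricted Gaussian oracle (RGO) is the sampling counterpart of the proximal map. It can also be viewed as an exact stochastic denoiser for the prior $e^{-g}$.

In optimization, a nonsmooth term with a proximal map costs nothing extra: $O(\sqrt\kappa\log(1/\varepsilon))$ iterations suffice with or without it (Nesterov, 2013). Sampling appeared to behave similarly. Mou et al. (2022) and Lee et al. (2021) gave composite samplers with linear dependence on $d$. Liu and Chewi (2026) reached $\widetilde O(\kappa\sqrt d)$, matching the high-accuracy rate then known for $g=0$.

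The smooth problem has since become much cheaper. Chen et al. (2026) obtained high accuracy with dimension dependence $d^{1/4}$. OpenAI (2026) obtained total variation error $1/10$ with $d^{o(1)}$ queries when $\kappa=2$. These results leave open whether composite sampling can keep pace, and in particular whether its dimension exponent is also zero.

We answer this question in the negative. Three settings are considered.

- Quadratic $f$ (Section 4): the likelihood is Gaussian, as in linear inverse problems.
- General $f$ (Sections 5.1 and 5.2): the sampler either chooses its stepsizes adaptively or fixes one in advance.
- General $f$ with subgradients (Section 5.3): the sampler may also evaluate $g$ and a subgradient exactly.

All three are handled by one construction. The prior hides a direction behind a gate that is open under the posterior. Large RGO steps close the gate, and small ones reveal the direction slowly.

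Earlier lower bounds concern different obstacles. Chewi et al. (2023) proved that Gaussians require $\widetilde\Omega(\min\{\sqrt\kappa\log d,d\})$ gradient queries. This bound is logarithmic in $d$ at fixed $\kappa$, as is the lower bound of OpenAI (2026). Chatterji et al. (2022) used statistical arguments when the gradient oracle adds noise. Our argument is also statistical, although our oracle is exact. Gupta et al. (2024) and Bruna and Han (2024) studied the computational hardness of posterior sampling from denoisers, using priors that are not log-concave. We are not aware of an earlier lower bound that is polynomial in $d$ at fixed $\kappa$ for the model (1)–(2).

**Contribution.** We prove two kinds of results.

- We separate composite from smooth sampling. For $\kappa\le d$, any sampler needs $\widetilde\Omega((\kappa^2d)^{1/3})$ RGO calls (Theorem 3), and $\widetilde\Omega((\kappa^2d)^{1/6})$ queries if subgradients are added (Theorem 5).
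- We give two bounds that are tight up to logarithms. Linear dependence on $\kappa$ is optimal for quadratic $f$ when $\kappa\le d$ (Theorem 2). The rate of Liu and Chewi (2026) is optimal among samplers with one working stepsize when $\kappa\le\sqrt d$ (Theorem 4).

## 2 Review: sampling with a restricted Gaussian oracle

We first fix the oracle model and recall the known upper bound.

**Definition 1** (sampler). A sampler receives $\alpha$, $\beta$, a complete description of $f$, and the minimizer of $f+g$. It adaptively chooses at most $N$ pairs $(y,h)$, receives a fresh draw from (2) for each, and outputs a point. Its randomness and computation are unrestricted. It *fails* on $(f,g)$ if the law of its output is at total variation distance at least $0.9$ from $\pi$.

Revealing $f$ only strengthens a lower bound. Our bounds also cover expected cost, with $N/10$ and $0.8$ in place of $N$ and $0.9$, by stopping the sampler after $N$ calls and using Markov's inequality.

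**Theorem 1** (upper bound; Liu and Chewi, 2026, Theorem 3.1 and Algorithm 1). *Given the minimizer of $f+g$, one can sample from (1) within total variation distance $\varepsilon$ using $\widetilde O(\kappa\sqrt d\log^4(1/\varepsilon))$ evaluations of $f$, $\nabla f$, and the RGO of $g$. The first RGO call has stepsize at least $1/(2\beta)$, and all the others use a common stepsize.*

Throughout, $\kappa\ge2$ and $\bar\kappa=\min\{\kappa,d\}$. The symbol $c$ denotes a positive universal constant, and $d$ is larger than a universal constant. By rescaling $\theta$ we take
$$
\alpha=\frac4{\kappa-1},\qquad\beta=\alpha+4 .
$$
Then $\alpha\le8/\kappa\le4$ and $\beta\le8$.

## 3 Gated potential

The hard instances have two groups of variables. The first controls a gate, and the second carries the hidden information. Let $n=\lfloor d/2\rfloor$, write $\theta=(x,z)\in\mathbb R^n\times\mathbb R^n$, and put $w=\sqrt{2\alpha}\,z$. If $d$ is odd, the remaining coordinate enters only through the term $\frac\alpha2\|\theta\|^2$ in $f$ and plays no role.

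### 3.1 Construction

Fix an integer $r\ge1$ and a real number $b\ge3$ such that
$$
L:=8rb\quad\text{satisfies}\quad L^2\le n/40,
$$
and let $\delta=e^{-L^2/64}$. Choose $r$ disjoint blocks of $k=\lfloor n/r\rfloor$ coordinates of $w$. The hidden parameter is $u=(u_1,\dots,u_r)$, where $u_j$ is a unit vector supported on block $j$. Only Section 5.3 needs $r>1$.

A hidden linear potential would be easy to find, because a distant query could make it dominate any gate. We therefore pass it through the bounded Lipschitz function
$$
\psi(t)=\begin{cases}0,&t\le0,\\ Lt-t^2/4,&0\le t\le2L,\\ L^2,&t\ge2L,\end{cases}
$$
and define
$$
W_u(w)=\max_{j\le r}\psi\big(b-\langle u_j,w\rangle\big)\in[0,L^2].
$$
Given convex functions $f_0,G_0,G_1:\mathbb R^n\to\mathbb R$, the instance is
$$
f(\theta)=f_0(x)+\frac\alpha2\|\theta\|^2,\qquad
g_u(\theta)=\frac14\|w\|^2+\max\big\{G_0(x),\;G_1(x)+W_u(w)\big\}. \tag{3}
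$$
We call $x$ *closed* if $G_1(x)+L^2\le G_0(x)$, and *open* if $G_1(x)\ge G_0(x)$. At a closed point, $g_u$ does not depend on $u$. At an open point, it contains the whole term $W_u$.

We require the following of the gate.

**Assumption 1** (gate with threshold $h_0$).

- (a) We have $0\preceq\nabla^2f_0\preceq4I$. Both $f_0$ and $G_0$ are minimized at $0$, and $0$ is closed.
- (b) For every $y\in\mathbb R^n$ and $h\ge h_0$, a draw from $\mathsf R_{G_0}(y,h)$ is closed with probability at least $1-\delta$.
- (c) A draw from the density proportional to $\exp\{-f_0(x)-G_1(x)-\frac\alpha2\|x\|^2\}$ is open with probability at least $1-\delta$.

Part (a) ensures that the input of the sampler says nothing about $u$.

**Lemma 1** (valid instance). *Under Assumption 1, $\alpha I\preceq\nabla^2f\preceq\beta I$ and $g_u$ is convex. For every $u$, the origin minimizes both $f$ and $g_u$.*

All proofs are collected in Appendix B.

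### 3.2 Target distribution

Let $\pi_u\propto e^{-f-g_u}$. Part (c) forces a correct sample to be aligned with every hidden vector.

**Lemma 2** (alignment). *Under Assumption 1, the event*
$$
E_u=\big\{\|w\|^2\le4n,\ \ \langle u_j,w\rangle\ge b/2\ \text{ for all }j\le r\big\}
$$
*satisfies $\pi_u(E_u)\ge0.99$.*

### 3.3 Information in a call

We next bound how far an oracle answer can depend on $u$. For probability measures $P\ll Q$, let $D_2(P\|Q)=\log\mathbb E_Q[(dP/dQ)^2]$ be the Rényi divergence of order two.

**Lemma 3** (one call). *Under Assumption 1, for each $(y,h)$ there is a law $Q_{y,h}$, not depending on $u$, such that for all $u$,*
$$
D_2\big(\mathsf R_{g_u}(y,h)\,\|\,Q_{y,h}\big)\le
\begin{cases}2\delta,&h\ge h_0,\\[2pt] 2\log d+64L^2h/\kappa,&h<h_0.\end{cases}
$$

The bound is uniform in $y$, so distant queries do not help. Producing a point of $E_u$ requires a total divergence of order $rb^2$, which gives the following criterion. A *subgradient query* at $\theta$ returns $g(\theta)$ and an element of $\partial g(\theta)$, selected by a rule that is part of the instance.

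**Lemma 4** (failure criterion). *Let Assumption 1 hold and $rb^2\ge5000$. Consider a sampler that makes at most $N$ RGO calls and at most $\min\{N,r/4\}$ subgradient queries. It fails on $(f,g_u)$ for some $u$ in each of the following cases.*

*(i) All its stepsizes lie in $(0,\eta]\cup[h_0,\infty)$, and*
$$
N\le2^{-23}\min\Big\{\frac{rb^2}{\log d},\ \frac{\kappa}{r\eta}\Big\}. \tag{4}
$$

*(ii) We have $r=1$, all its stepsizes are at least $h_0$, and $N\le e^{b^2}$.*

With $\eta=h_0$, case (i) places no restriction on the stepsizes. It remains to build gates with large $L$ and small $h_0$.

## 4 Quadratic gate

The simplest gate tests the norm of $x$. The likelihood concentrates $x$ on a shell whose radius is too small for a large RGO step to reach. Let
$$
f_0(x)=2\|x\|^2,\qquad G_0(x)=\Big(\|x\|^2-\frac{7n}{40}\Big)_+,\qquad G_1(x)=\frac{\|x\|^2}2-\frac n{20}. \tag{5}
$$

**Lemma 5** (quadratic gate). *The functions (5) satisfy Assumption 1 with $h_0=1$.*

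This gate already determines the complexity for Gaussian likelihoods when $\kappa\le d$.

**Theorem 2** (quadratic $f$). *There is a quadratic $f$ such that every sampler with*
$$
N\le c\min\{\kappa,\ d/\log d\}
$$
*fails on $(f,g)$ for some convex $g$. Conversely, for every instance of (1) with quadratic $f$, total variation error $\varepsilon\in(0,1)$ is attainable with $O(\kappa\log(\kappa d/\varepsilon))$ RGO calls.*

Thus the $\sqrt\kappa$ rate of accelerated proximal gradient descent has no counterpart in this model. The converse is included to show tightness. It combines the auxiliary-variable Gibbs sampler of Marnissi et al. (2018) with the contraction argument for proximal samplers (Lee et al., 2021; Chen et al., 2022). It also shows that a lower bound polynomial in $d$ at fixed $\kappa$ requires a nonquadratic $f$.

## 5 Oscillating gate

We now let the likelihood leave a pattern on $x$ at a fine spatial scale. Put
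$$
s=L\sqrt{8/n},\qquad F(x)=-s\sum_{i=1}^n\cos\frac{x_i}{\sqrt s},
$$
and let
$$
f_0(x)=\|x\|^2-2F(x),\qquad G_0(x)=\frac{\|x\|^2}2,\qquad G_1(x)=\frac{\|x\|^2}2+F(x)-2L^2. \tag{6}
$$
Cosine perturbations of this kind were used by Chewi et al. (2021) to limit the stepsize of the Metropolis-adjusted Langevin algorithm. Here the perturbation controls whether the prior reveals its hidden part, so it constrains every sampler.

The Hessian of $F$ is bounded for every $s$. Weighting a Gaussian by $e^F$ raises $F$ to order $s^2n$, which exceeds its fluctuation $s\sqrt n$ once $s\gg n^{-1/2}$. Gaussian noise with variance of order $s\log(1/s)$ erases this effect, wherever the noise is centered.

**Lemma 6** (oscillating gate). *If $s\le10^{-3}$, the functions (6) satisfy Assumption 1 with*
$$
h_0=4s\log(16/s)<1/16.
$$

### 5.1 Arbitrary stepsizes

For $r=1$, the two terms in (4) are of order $s^2d$ and $\kappa/s$, up to logarithms. Balancing them gives the main result.

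**Theorem 3** (lower bound for composite sampling). *There is an $f$ with condition number $\kappa$ such that every sampler with*
$$
N\le c\,\frac{\bar\kappa^{2/3}d^{1/3}}{\log d}
$$
*fails on $(f,g)$ for some convex $g$.*

At $\kappa=2$, the density $e^{-f}$ can be sampled with $d^{o(1)}$ first-order queries (OpenAI, 2026). Adding a convex term with an exact RGO raises the cost to $\Omega(d^{1/3}/\log d)$.

### 5.2 One working stepsize

We say that a sampler has *one working stepsize* if there is an $h$, depending only on $(\alpha,\beta,d)$, such that every call has stepsize either equal to $h$ or at least $1/(2\beta)$. At a fixed accuracy, the sampler of Theorem 1 is of this type. Against such a sampler, the scale $s$ can be chosen after $h$.

**Theorem 4** (one working stepsize). *Every sampler with one working stepsize and*
$$
N\le c\,\frac{\min\{\kappa\sqrt d,\ d\}}{\log^{3/2}d}
$$
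*fails on some instance of (1).*

For $\kappa\le\sqrt d$, this matches Theorem 1 in both parameters. No choice of centers, momentum, or acceptance rule improves that rate by a polynomial factor while the working stepsize stays fixed.

### 5.3 Subgradient access

When $r=1$, a single subgradient of $g_u$ at a suitable open point reveals $u$. To withstand such queries we take many hidden vectors. As in the maximum construction of Nemirovski and Yudin (1983), each subgradient then exposes only one of them.

**Theorem 5** (lower bound with subgradients). *There is an $f$ with condition number $\kappa$ such that every sampler making at most*
$$
c\,\frac{\bar\kappa^{1/3}d^{1/6}}{\log d}
$$
*RGO calls and subgradient queries in total fails on $(f,g)$ for some convex $g$.*

## 6 Conclusion

A restricted Gaussian oracle does not make a nonsmooth term free in the way that a proximal map does. Composite sampling needs polynomially many calls in the dimension, even at condition number two with the smooth part known. Our bounds are tight for quadratic likelihoods and for samplers with one working stepsize, in the stated ranges of $\kappa$.

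For unrestricted samplers, the dimension exponent lies between $1/3$ and $1/2$, and we have not determined it. The bounds count queries to $g$ and use the isotropic oracle (2). They do not cover samplers that also have the exact proximal map of $g$, or the special case in which $g$ is the indicator of a convex set.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 2000.
- J. Bruna and J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.
- N. S. Chatterji, P. L. Bartlett, and P. M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022.
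- F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.
- Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
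- L. Liu and S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.
- Y. Marnissi, E. Chouzenoux, A. Benazza-Benyahia, and J.-C. Pesquet. An auxiliary variable method for Markov chain Monte Carlo algorithms in high dimension. *Entropy*, 2018.
- W. Mou, N. Flammarion, M. J. Wainwright, and P. L. Bartlett. An efficient sampling algorithm for non-smooth composite potentials. *JMLR*, 2022.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

## Appendix A Standard inequalities

We use the following known facts.

**(A1)** If $X$ is a sum of $n$ independent variables in $[-s,s]$, then each of the events $X-\mathbb EX\ge t$ and $X-\mathbb EX\le-t$ has probability at most $e^{-t^2/(2ns^2)}$ for $t>0$ (Hoeffding, 1963).

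**(A2)** Each of the events $\chi_n^2\le n-2\sqrt{nt}$ and $\chi_n^2\ge n+2\sqrt{nt}+2t$ has probability at most $e^{-t}$ (Laurent and Massart, 2000). In particular,
$$
\mathbb P(\chi_n^2\le0.9n)\le e^{-n/400},\qquad
\mathbb P(\chi_n^2\ge1.25n)\le e^{-n/400},\qquad
\mathbb P(\chi_n^2\ge4n)\le e^{-n/2}.
$$

**(A3)** The probability that $\mathcal N(m,\tau I)$ assigns to a ball centered at the origin is largest when $m=0$ (Anderson, 1955).

**(A4)** If $U$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb P(\langle U,v\rangle\ge t)\le e^{-kt^2/(2\|v\|^2)}$ for $t>0$ (Ball, 1997).

**(A5)** If $P$ is $\lambda$-strongly log-concave with mode $\theta_*$, then $\mathbb E_P\|\theta-\theta_*\|^2\le d/\lambda$ (see Liu and Chewi, 2026, Lemma 5.2). The log-Sobolev and transport inequalities for $P$ (Bobkov and Ledoux, 2000) also bound the Wasserstein distance by
$$
\mathsf W_2(P',P)^2\le\lambda^{-2}\,\mathbb E_{P'}\|\nabla\log(dP'/dP)\|^2 .
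$$

We also use one elementary observation.

**(A6)** Suppose that $P\propto\rho\,Q$, where $0\le\rho\le1$ and $\rho=1$ on a set $S$ with $Q(S)>0$. The normalizing constant lies in $[Q(S),1]$. Hence $P(E)\ge Q(E\cap S)$ for every event $E$, and $dP/dQ\le1/Q(S)$.

## Appendix B Proof

### B.1 Proof of Lemma 1

The Hessian bound follows from Assumption 1(a) and $\beta=\alpha+4$.

The continuous function $\psi(t)+t^2/4$ has derivative $t/2$ for $t<0$, derivative $L$ on $(0,2L)$, and derivative $t/2$ for $t>2L$. It is therefore convex. Splitting $w$ along $u_j$ and its orthogonal complement shows that $\|w\|^2/4+\psi(b-\langle u_j,w\rangle)$ is convex. Thus
$$
g^{(j)}(\theta)=\frac14\|w\|^2+\max\big\{G_0(x),\ G_1(x)+\psi(b-\langle u_j,w\rangle)\big\} \tag{7}
$$
is a maximum of two convex functions, and $g_u=\max_jg^{(j)}$ is convex.

Since $0$ is closed, $g_u(\theta)\ge G_0(x)\ge G_0(0)=g_u(0)$. Both terms of $f$ are also minimized at the origin. ∎

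### B.2 Proof of Lemma 2

Let $\gamma=\mathcal N(0,I_n)$ and $\nu=e^{-W_u}\gamma/Z$, where $Z$ is the normalizing constant. Let $\mu$ be the law in Assumption 1(c). Because $\frac\alpha2\|z\|^2=\frac14\|w\|^2$, in the coordinates $(x,w)$ we have
$$
\pi_u\propto e^{-(G_0-G_1-W_u)_+}\,(\mu\otimes\nu).
$$
The weight equals one whenever $x$ is open. By (A6),
$$
\pi_u(E_u)\ge\nu(E_u)-\delta .
$$

Under $\gamma$, the variables $t_j=\langle u_j,w\rangle$ are independent standard normals. Since $b\ge3$,
$$
\gamma(t_j\ge b)\ge(2\pi)^{-1/2}e^{-(b+1)^2/2}\ge e^{-b^2}.
$$
We have $W_u=0$ when all $t_j\ge b$, so $Z\ge e^{-rb^2}$.

If some $t_j<b/2$, then $W_u\ge\psi(b/2)\ge Lb/4=2rb^2$. Therefore
$$
\nu\big(\min_jt_j<b/2\big)\le e^{-2rb^2}/Z\le e^{-rb^2}.
$$
By (A2) and $n\ge40L^2\ge4rb^2$,
$$
\nu(\|w\|^2>4n)\le e^{-n/2}/Z\le e^{-rb^2}.
$$
Finally, $\delta=e^{-r^2b^2}\le e^{-rb^2}$. Hence $\pi_u(E_u)\ge1-3e^{-9}\ge0.99$. ∎

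### B.3 Proof of Lemma 3

Write $y=(y_x,y_z)$ and $P=\mathsf R_{g_u}(y,h)$. Completing the square in $z$ gives
$$
P(dx,dw)\propto\exp\Big\{-\max\{G_0(x),G_1(x)+W_u(w)\}-\frac{\|x-y_x\|^2}{2h}\Big\}\,dx\ \mathcal N(m,\tau I)(dw), \tag{8}
$$
where $m$ does not depend on $u$ and
$$
\tau=\frac{2\alpha h}{1+\alpha h}\le\frac{16h}\kappa .
$$

*The case $h\ge h_0$.* Take $Q_{y,h}=\mathsf R_{G_0}(y_x,h)\otimes\mathcal N(m,\tau I)$. Then $P\propto e^{-(G_1+W_u-G_0)_+}Q_{y,h}$, and the weight equals one whenever $x$ is closed. Assumption 1(b) and (A6) give $dP/dQ_{y,h}\le1/(1-\delta)$. Thus
$$
D_2(P\|Q_{y,h})\le-\log(1-\delta)\le2\delta .
$$

*The case $h<h_0$.* For $a\in\{0,1,\dots,\lfloor L^2\rfloor\}$, let $Q^a$ be the law (8) with $W_u$ replaced by the constant $a$. Let $Q_{y,h}$ be the uniform mixture of these laws. It does not depend on $u$.

Now fix $u$ and take $a=\lfloor W_u(m)\rfloor$. We have $P\propto e^{-\Delta}Q^a$, where
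$$
\Delta=\max\{G_0,G_1+W_u\}-\max\{G_0,G_1+a\}.
$$
Since $\psi$ is $L$-Lipschitz,
$$
|\Delta|\le|W_u(w)-a|\le1+L\max_j|\langle u_j,w-m\rangle| .
$$
Under $Q^a$, the law of $w$ is exactly $\mathcal N(m,\tau I)$. Bounding the maximum by a sum of $2r$ exponentials gives
$$
M:=\mathbb E_{Q^a}e^{2|\Delta|}\le2re^{2}e^{2L^2\tau}.
$$
By Jensen's inequality, $(\mathbb E_{Q^a}e^{-\Delta})^{-2}\le\exp(2\mathbb E_{Q^a}|\Delta|)\le M$. It follows that
$$
e^{D_2(P\|Q^a)}=\frac{\mathbb E_{Q^a}e^{-2\Delta}}{(\mathbb E_{Q^a}e^{-\Delta})^2}\le M^2 .
$$
We have $Q_{y,h}\ge Q^a/(L^2+1)$ and $r\le L/24$. Hence
$$
e^{D_2(P\|Q_{y,h})}\le4e^4r^2(L^2+1)\,e^{4L^2\tau}\le L^4e^{4L^2\tau}\le d^2e^{64L^2h/\kappa}.\qquad∎
$$

### B.4 Proof of Lemma 4

Draw the $u_j$ independently and uniformly from the unit spheres of their blocks. By Lemma 1, the input of the sampler is the same for all $u$. We may assume that the sampler respects its limits on calls and stepsizes whatever answers it receives, by stopping it when it would violate them. We may also assume that it makes exactly $N'=\lfloor\min\{N,r/4\}\rfloor$ subgradient queries.

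*Step 1: removing the subgradient queries.* At a queried point, let $j$ be the smallest index at which the function (7) attains the maximum $g_u$. The oracle returns the value and the minimum-norm subgradient of $g^{(j)}$. This is a valid answer for $g_u$, and it can be computed from $j$ and $u_j$.

For $\sigma\in\{1,\dots,r\}^{N'}$, let $\mathcal A_\sigma$ run the sampler but answer its $i$th subgradient query using $g^{(\sigma_i)}$. Run the sampler and all the $\mathcal A_\sigma$ with the same internal and oracle randomness. If the true sequence of indices is $\sigma$, the sampler and $\mathcal A_\sigma$ have the same output. Writing $P_u$ and $P_{u,\sigma}$ for their output laws, we obtain
$$
P_u(E_u)\le\sum_\sigma P_{u,\sigma}(E_u). \tag{9}
$$
When $N'=0$, the sum has a single term.

*Step 2: replacing the RGO.* Fix $\sigma$, let $J$ be the set of its entries, and condition on $(u_j)_{j\in J}$. Then $\mathcal A_\sigma$ depends on the remaining vectors only through the RGO. Let $Q$ be its output law when each call $(y,h)$ is answered from $Q_{y,h}$ instead. This law does not depend on $(u_j)_{j\notin J}$.

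The likelihood ratio between the two transcripts is the product of the ratios for the individual calls. Lemma 3 bounds the conditional second moment of each factor, uniformly in the past. Conditioning backwards from the last call, the second moment of the product is at most $e^\Lambda$, where
$$
\Lambda=\begin{cases}N(2\log d+64L^2\eta/\kappa)&\text{in case (i)},\\ 2N\delta&\text{in case (ii)}.\end{cases}
$$
In case (i) we used $2\delta\le2\log d$. The Cauchy–Schwarz inequality now gives
$$
P_{u,\sigma}(E_u)\le e^{\Lambda/2}\,Q(E_u)^{1/2}. \tag{10}
$$

*Step 3: alignment by chance.* Fix $w$ with $\|w\|^2\le4n$. Fewer than $r/4$ of its blocks have squared norm above $16n/r$, and $|J|\le r/4$. So at least $r/2$ blocks outside $J$ have squared norm at most $16n/r\le32k$.

For each such block, (A4) gives $\mathbb P(\langle u_j,w\rangle\ge b/2)\le e^{-b^2/256}$. By independence and Fubini's theorem,
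$$
\mathbb E\,Q(E_u)\le e^{-rb^2/512},
$$
where the expectation is over $(u_j)_{j\notin J}$. Combining this with (9), (10), and Jensen's inequality yields
$$
\mathbb E_uP_u(E_u)\le\exp\Big\{N'\log r+\frac\Lambda2-\frac{rb^2}{1024}\Big\}.
$$

*Step 4: conclusion.* In case (i), we use $N'\le N$, $r\le d$, $L^2=64r^2b^2$, and (4) to get
$$
N'\log r+\frac\Lambda2\le2N\log d+2^{11}\,\frac{Nr^2b^2\eta}\kappa\le\frac{rb^2}{2048}.
$$
In case (ii), $N'=0$ and $\delta=e^{-b^2}$, so the same quantity is at most $1\le rb^2/2048$.

In both cases, some $u$ satisfies $P_u(E_u)\le e^{-5000/2048}<0.09$. By Lemma 2, the total variation distance for this $u$ is at least $0.9$. ∎

### B.5 Proof of Lemma 5

The three functions are convex. Part (a) holds because $G_1(0)+L^2\le-n/40<0=G_0(0)$. Note also that $n\ge40L^2$ and $L\ge24$ imply $2e^{-n/400}\le\delta$.

For (b), let $h\ge1$ and let $Q\propto\exp\{-\|x\|^2-\|x-y\|^2/(2h)\}$. This is a Gaussian with coordinate variance $h/(1+2h)\ge1/3$. By (A3) and (A2), the set $S=\{\|x\|^2\ge0.3n\}$ satisfies $Q(S)\ge1-\delta$. Moreover,
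$$
\mathsf R_{G_0}(y,h)\propto e^{-(7n/40-\|x\|^2)_+}\,Q,
$$
and the weight equals one on $S$. By (A6), the RGO also gives $S$ probability at least $1-\delta$. Every point of $S$ is closed, since there
$$
G_0-G_1=\frac{\|x\|^2}2-\frac n8\ge\frac n{40}\ge L^2 .
$$

For (c), the law is $\mathcal N(0,vI)$ with $v=1/(5+\alpha)\in[1/9,1/5]$. By (A2), we have $n/10\le\|x\|^2\le n/4$ with probability at least $1-2e^{-n/400}$. All such points are open. ∎

### B.6 Proof of Theorem 2

For the lower bound, use the gate (5) with $r=1$ and $L^2=n/40$. Then $b^2=n/2560$, and Lemma 4(i) with $\eta=h_0=1$ gives the claim.

For the upper bound, write $f(\theta)=\frac12\theta^\top A\theta-\langle p,\theta\rangle$ up to a constant, and put $B=2\beta I-A$. Starting at the mode, iterate
$$
v\sim\mathcal N(B\theta,B),\qquad\theta'\sim\mathsf R_g\Big(\frac{v+p}{2\beta},\frac1{2\beta}\Big).
$$
These are the two conditional laws of the joint distribution $\pi(d\theta)\,\mathcal N(B\theta,B)(dv)$. Hence $\pi$ is stationary.

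By (A5), $\mathsf W_2(\mathsf R_g(y,h),\mathsf R_g(y',h))\le\|y-y'\|$. Using the same Gaussian noise for $v$ in two copies of the chain, one iteration therefore contracts $\mathsf W_2$ by the factor $\|B\|/(2\beta)\le1-1/(2\kappa)$. By (A5) again, the distance to $\pi$ after $t$ iterations is at most $e^{-t/(2\kappa)}\sqrt{d/\alpha}$.

Pinsker's inequality bounds the total variation distance between $\mathcal N(B\theta_1,B)$ and $\mathcal N(B\theta_2,B)$ by
$$
\tfrac12\|B^{1/2}(\theta_1-\theta_2)\|\le\sqrt\beta\,\|\theta_1-\theta_2\| .
$$
After one more iteration, the total variation error is thus at most $e^{-t/(2\kappa)}\sqrt{\kappa d}$. ∎

### B.7 Proof of Lemma 6

The matrix $\nabla^2F$ is diagonal with entries in $[-1,1]$, and $\nabla F(0)=0$. So $G_1$ is convex, $0\preceq\nabla^2f_0\preceq4I$, and $f_0$ is minimized at $0$. A point is closed exactly when $F\le L^2$, and open exactly when $F\ge2L^2$. Since $F(0)<0$, part (a) holds. The function $4s\log(16/s)$ is increasing on $(0,10^{-3}]$ and is below $0.04$ at the right endpoint, so $h_0<1/16$. Below we use $ns^2=8L^2$.

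For (b), let $h\ge h_0$. The coordinates of a draw from $\mathsf R_{G_0}(y,h)$ are independent Gaussians with variance
$$
v=\frac h{1+h}\ge\frac{h_0}2=2s\log\frac{16}s .
$$
Whatever their means, $|\mathbb E\cos(x_i/\sqrt s)|\le e^{-v/(2s)}\le s/16$. Thus $\mathbb EF\le ns^2/16=L^2/2$. By (A1),
$$
\mathbb P(F>L^2)\le\exp\Big\{-\frac{L^4/4}{16L^2}\Big\}=\delta .
$$

For (c), the density is proportional to $\exp\{-(3+\alpha)\|x\|^2/2+F(x)\}$, which is a product. Let $X$ be a centered Gaussian with variance $1/(3+\alpha)\ge1/7$, and put $\xi=-\cos(X/\sqrt s)$. Then
$$
\mathbb E\xi\ge-e^{-1/(14s)}\ge-6(14s)^3\ge-0.02s,\qquad
\mathbb E\xi^2=\frac{1+\mathbb E\cos(2X/\sqrt s)}2\ge\frac12 .
$$
The mean value theorem gives $\xi(e^{s\xi}-1)\ge se^{-s}\xi^2$. Hence
$$
\frac{\mathbb E[\xi e^{s\xi}]}{\mathbb E[e^{s\xi}]}\ge e^{-s}\Big(\frac{se^{-s}}2-0.02s\Big)\ge\frac{3s}8 .
$$
Under the product law we therefore have $\mathbb EF\ge3ns^2/8=3L^2$. By (A1), $\mathbb P(F<2L^2)\le e^{-L^2/16}\le\delta$. ∎

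### B.8 Proof of Theorem 3

Use the gate (6) with $r=1$, and choose $b$ so that $s=10^{-3}(\bar\kappa/d)^{1/3}$. Then $L^2=ns^2/8\le n/40$, and
$$
b^2=\frac{ns^2}{512}\ge c\,\bar\kappa^{2/3}d^{1/3}.
$$
This exceeds $5000$ for large $d$. Since $h_0=O(s\log d)$,
$$
\frac\kappa{h_0}\ge c\,\frac{\bar\kappa^{2/3}d^{1/3}}{\log d}.
$$
Lemma 4(i) with $\eta=h_0$ completes the proof. ∎

### B.9 Proof of Theorem 4

Let $h$ be the working stepsize. Every other stepsize is at least $1/(2\beta)\ge1/16$, which exceeds the threshold of every gate in Lemma 6.

First take the gate (6) with $r=1$ and $b^2=5000\log d$. Then $s=\Theta(\sqrt{\log d/d})$, so Lemma 6 applies for large $d$. Its threshold, which we call $h_1$, satisfies
$$
h_1=O\big(d^{-1/2}\log^{3/2}d\big).
$$
If $h\ge h_1$, every call has stepsize at least $h_1$. Since $N\le d\le e^{b^2}$, Lemma 4(ii) applies.

If $h<h_1$, take instead the gate (6) with $r=1$ and $s=10^{-3}$, so that $b^2\ge cd$. All stepsizes lie in $(0,h_1]\cup[h_0,\infty)$. With $\eta=h_1$, the right side of (4) is at least
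$$
c\min\Big\{\frac d{\log d},\ \frac{\kappa\sqrt d}{\log^{3/2}d}\Big\},
$$
so Lemma 4(i) applies. ∎

### B.10 Proof of Theorem 5

Use the gate (6) with $b=3$ and $r=\lfloor10^{-6}\bar\kappa^{1/3}d^{1/6}\rfloor$. Since $r\le10^{-6}\sqrt d$ and $n\ge d/3$, we have
$$
s=24r\sqrt{8/n}\le10^{-3},
$$
and hence $L^2\le n/40$. Also $rb^2\ge5000$ for large $d$.

The threshold satisfies $h_0=O(r\log d/\sqrt d)$. Using $r^3\le\kappa\sqrt d$, we obtain
$$
\frac\kappa{rh_0}\ge c\,\frac{\kappa\sqrt d}{r^2\log d}\ge c\,\frac r{\log d}.
$$
For a sufficiently small $c$, any $N\le cr/\log d$ therefore satisfies both $N\le r/4$ and (4) with $\eta=h_0$. Lemma 4(i) gives the claim. ∎
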